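# Limits of the Identifiability of Nonlinear Networks with Cycles from Nonzero Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which nodes must be measured to identify a continuous-time network with cycles when the initial condition can be chosen freely and no excitation is applied. The digraph is known, weakly connected and without self-loops. Measurements are noise-free, and the edge functions are analytic, nonlinear and zero at the origin. For acyclic networks, the sinks are known to suffice. First, we show that one node in each sink component suffices for every digraph without cycles of length two. We then exclude the functions $\alpha x+\beta x^2$ and $\alpha x+\beta(e^{\lambda x}-1)$ and obtain a necessary and sufficient condition with arbitrary cycles. A node must be measured in each sink component, and in each source component with at least two nodes whose edges are all reciprocal and whose nodes have the same external out-neighbors. In this class, any single node identifies a strongly connected network. Next, we show that without the exclusion the complete digraph on $n\ge3$ nodes needs exactly $n-2$ measured nodes, which is the worst case among strongly connected digraphs. Finally, we show that time derivatives up to order $n$ can be needed even when one measured node receives an edge from every other node, and that higher orders are never needed.

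## I. Introduction

The interactions in a network can rarely be tested one at a time, and usually have to be inferred from the trajectories of a few nodes. Identifiability conditions tell us from the topology where these nodes must be located. For linear networks in which every node is excited, such conditions are given in [2], [3]. Vizuete and Hendrickx treated nonlinear edges in discrete time [4], [5]. For fully excited digraphs with cycles and additively separable edge functions, they proved that it is necessary and sufficient to measure one node in each sink component [5]. The same measurements appear in [6], which concerns the generic local identifiability of edge weights in discrete time when the node nonlinearities are known. Unknown functions in individual differential equation models are studied in [7] by differential algebra.

The closest work is that of Anantharaman, Vizuete, Hendrickx and Mauroy [1]. They proved that a continuous-time directed acyclic graph (DAG) with analytic nonlinear edges vanishing at zero is identifiable if and only if its sinks are measured. They also showed that no excitation is needed if the initial condition can be varied. Their algorithms rely on these experiments, and recover the $k$th edge from a sink through the $k$th time derivative of that sink. Networks with cycles were left open.

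In this work, we determine how far identification from initial conditions extends beyond DAGs, for the model and the function class of [1] and without self-loops. First, we extend both the measurement condition and the derivative count to a family that contains all digraphs without cycles of length two (Theorem 1). Then, after removing quadratic and exponential functions from the class, we characterize identifiability with arbitrary cycles (Theorem 2). There is exactly one new obstruction: a source component that can carry a Hamiltonian system of which the other nodes see only the energy. Next, we show that the exponentials cannot be put back, since they raise the worst-case number of measured nodes in a strongly connected network from $1$ to exactly $n-2$ (Theorem 3). Finally, we find the worst-case order of derivatives (Theorem 4). As in [1], identifiability is required for all functions in a class, and our counterexamples use specially matched functions.

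The use of derivatives at the initial time comes from [1], and the separation of paths by their nonlinearities from [1], [4], [5]. The new difficulty is that a change in an edge can cancel in the first derivative that could reveal it, so it must be followed through an unbounded number of Lie brackets.

Section II states the problem. Section III treats digraphs without reciprocal twins, and Section IV treats general digraphs. Section V contains the lower bounds, and Section VI concludes.

## II. Problem formulation

### A. Model class

Let $G=(V,E)$ be a digraph with $n\ge2$ nodes, let $\mathcal N_i$ be the set of in-neighbors of $i$, and let $S\subseteq V$ be the set of measured nodes. With zero excitations, the model of [1] is
$$\dot x_i=\sum_{j\in\mathcal N_i}f_{ij}(x_j),\qquad x_i\in\mathbb R.\tag{1}$$
The function $f_{ij}$ belongs to the edge $j\to i$, and we put $f_{ij}=0$ if this edge is absent. The following assumptions hold throughout.

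**Assumption 1.** The digraph $G$ is known, weakly connected and has no self-loops.

**Assumption 2.** The initial condition can be set to any point of $\mathbb R^n$, and the nodes of $S$ are observed without noise.

An edge is *reciprocal* if the opposite edge is also present. A *component* is a strongly connected component. It is a *source* component if no edge enters it from outside, and a *sink* component if no edge leaves it.

### B. Identifiability

**Definition 1** (Class $\mathcal F_{Z,NL}$ [1]). The class $\mathcal F_{Z,NL}$ consists of the analytic functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f''\not\equiv0$.

**Definition 2** (Identifiability). Two sets of edge functions $\{f\}$ and $\{\tilde f\}$ on $G$ are *indistinguishable* if, from every initial condition, the solutions satisfy $x_s(t)=\tilde x_s(t)$ for all $s\in S$ as long as both exist. The network is *identifiable in a class* $\mathcal F$ if any two indistinguishable sets of functions in $\mathcal F$ are equal.

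All edge functions below belong to $\mathcal F_{Z,NL}$. If a sink component contains no measured node, we can double the function on an edge ending in it without affecting the measurements. Hence the following condition is necessary in both classes that we consider.

**(M)** Every sink component contains a measured node. Equivalently, every node has a path to $S$.

All identities are between analytic functions, and $g\ne0$ means that $g$ is not identically zero. In particular, a product of nonzero functions is nonzero. A function is *additive* if it is a sum of functions of single variables. We write $\partial_i=\partial/\partial x_i$ and $\delta_{ij}=\tilde f_{ij}-f_{ij}$. The functions $f_{ij}$, $\delta_{ij}$ and their derivatives are always evaluated at $x_j$. Since $\delta_{ij}(0)=0$, a nonzero $\delta_{ij}$ has a nonzero derivative.

Define
$$X_i=\sum_jf_{ij},\quad D_i=\sum_j\delta_{ij},\quad X=\sum_iX_i\partial_i,\quad D=\sum_iD_i\partial_i .$$
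Let $Y_0=D$ and $Y_{k+1}=Y_kX-XY_k$. The entries of these vector fields satisfy
$$Y_{k+1,i}=\sum_jf'_{ij}Y_{k,j}-XY_{k,i}.\tag{2}$$
The next lemma is a form of the classical criterion for output invariance [8].

**Lemma 1.** Let $s$ be any node.

(a) The derivatives of $x_s$ and $\tilde x_s$ at $t=0$ agree up to order $m+1$ for all initial conditions if and only if $DX^kx_s=0$ for $0\le k\le m$.

(b) We have $x_s=\tilde x_s$ for all initial conditions if and only if $Y_{k,s}=0$ for all $k$. In this case $Y_kX^mx_s=0$ for all $k,m$.

*Proof.* The $k$th derivative of $x_s$ is $X^kx_s$. If $(X+D)^kx_s=X^kx_s$, then $(X+D)^{k+1}x_s-X^{k+1}x_s=DX^kx_s$. This gives (a). Next, we have
$$Y_{k+1}X^mx_s=Y_kX^{m+1}x_s-XY_kX^mx_s .$$
By induction, the array $(Y_kX^mx_s)_{k,m}$ vanishes as soon as it vanishes for $k=0$, or for $m=0$. Since solutions are analytic in $t$, (b) follows from (a). ∎

## III. Identifiability conditions for digraphs without reciprocal twins

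Assume (M). The *level* $\ell(i)$ is the length of a shortest path from $i$ to $S$, and $L_e$ is the set of nodes of level $e$. An edge $j\to i$ implies $\ell(j)\le\ell(i)+1$.

**Definition 3** (Reciprocal twins). The *parents* of an unmeasured node $i$ are its out-neighbors of level $\ell(i)-1$. Two unmeasured nodes are *reciprocal twins* if they have the same parents and are joined by edges in both directions.

When $D\neq0$, we use the notation
$$d=\min\{\ell(i):D_i\ne0\},\qquad W=\{i:\ell(i)<d\},\qquad \Gamma=\{i\in L_d:D_i\ne0\}.$$

**Proposition 1** (First perturbed level). Assume (M), $D\ne0$ and $DX^dx_s=0$ for all $s\in S$. Then $d\ge1$, and for all $v\in L_{d-1}$ and all distinct $i,j\notin W$,
$$DX_v=0,\qquad f''_{vi}\delta'_{ij}+f''_{vj}\delta'_{ji}=0.\tag{3}$$
Moreover, if $i\in L_d$ and $\delta_{ij}\ne0$, then $\delta_{ji}\ne0$ and $i,j$ are reciprocal twins in $\Gamma$.

The proof uses two lemmas, which are also needed for general digraphs.

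**Lemma 2.** Let $I\subseteq V$, and let $\tau_i$, $i\in I$, be analytic functions with $\partial_i\tau_i\ne0$ and $\partial_j\tau_i=0$ for $j\in I\setminus\{i\}$. Suppose that $\psi$ is additive and $\psi\sum_i\lambda_i\tau_i=\sum_i\mu_i\tau_i$ for real vectors $\lambda\ne0$ and $\mu$. Then $\psi$ is constant.

*Proof.* Freeze the variables outside $I$ at a generic point. On some open set we can then replace each $x_i$ by the coordinate $\tau_i$, and this preserves additivity. Hence the rational function $Q(\tau)=\mu^T\tau/\lambda^T\tau$ has zero mixed second derivatives. Thus $\partial Q/\partial\tau_i$ depends only on $\tau_i$. It is homogeneous of degree $-1$, so it equals $\gamma_i/\tau_i$ for a constant $\gamma_i$. The derivative of a rational function has no simple pole, so $\gamma_i=0$. Therefore $\mu$ is a multiple of $\lambda$, and $\psi$ is constant. ∎

For $s\in S$, the function $X^ex_s$ depends only on nodes of level at most $e$. For $i\in L_e$, put $P_{si}=\partial_iX^ex_s$. For $e=0$ these entries form the identity matrix, and for $e\ge1$,
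$$P_{si}=\sum_{v\in L_{e-1}}P_{sv}f'_{vi}.\tag{4}$$
Thus $P_{si}$ is a sum, over the paths of length $e$ from $i$ to $s$, of the product of the derivatives of their edge functions. Such a path meets each level $1,\dots,e$ once. Differentiating in the corresponding $e$ variables removes all other paths and leaves a nonzero product of second derivatives. So, for $e\geq 1$, we have $P_{si}\ne0$ exactly when such a path exists, and then $\partial_iP_{si}\neq0$.

**Lemma 3.** Assume (M), and let $\lambda,\mu$ be real vectors.

(a) If $\sum_{i\in V}\mu_iP_{si}=0$ for all $s\in S$, then $\mu=0$.

(b) If $\psi$ is additive, $\lambda\ne0$ and $\sum_{v\in L_e}(\lambda_v\psi+\mu_v)P_{sv}=0$ for all $s\in S$, then $\psi$ is constant.

*Proof.* Both claims are immediate if only level $0$ occurs. Otherwise, for (a), take $i$ of maximal level with $\mu_i\ne0$, take $s$ with $P_{si}\ne0$, and differentiate in $x_i$ to get a contradiction. For (b), choose $s$ such that $\lambda_vP_{sv}\neq0$ for some $v$, and apply Lemma 2 to the nonzero $P_{sv}$, $v\in L_e$. ∎

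*Proof of Proposition 1.* If $d=0$, the hypothesis says that $D_s=0$ on $S$, contrary to the definition of $d$. For $d\ge1$, (4) gives
$$0=DX^dx_s=\sum_{v\in L_{d-1}}P_{sv}\,DX_v,\qquad DX_v=\sum_{i\in L_d}f'_{vi}D_i.\tag{5}$$
These $P_{sv}$ depend only on the variables $x_W$ indexed by $W$. Applying $\partial_i\partial_j$ and Lemma 3(a) gives the second identity in (3).

For $i\in L_d$, applying only $\partial_i$ gives
$$\sum_{v\in L_{d-1}}P_{sv}\Big(f''_{vi}D_i+\sum_{j\in L_d}f'_{vj}\delta'_{ji}\Big)=0.$$
Freeze the variables outside $W$ at a point where $f''_{vi}(x_i)\neq0$ for a parent $v$ of $i$. By Lemma 3(b), $D_i$ does not depend on $x_W$. Lemma 3(a) now applies to (5) and gives $DX_v=0$.

Finally, let $i\in L_d$ and $\delta_{ij}\ne0$, so that $j\notin W$. For every parent $v$ of $i$, (3) gives $f''_{vj}\delta'_{ji}\ne0$. Hence $j\in L_d$, $\delta_{ji}\ne0$, and $v$ is a parent of $j$. Exchanging $i$ and $j$ completes the proof. ∎

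**Theorem 1** (Digraphs without reciprocal twins). Assume (M). If there are no reciprocal twins, the network is identifiable in $\mathcal F_{Z,NL}$. Moreover, the edges entering nodes of level $e$ are determined by the derivatives of the measured nodes at $t=0$ up to order $e+1$. If there are reciprocal twins of level $e$, this order is insufficient for some choice of functions.

*Proof.* Suppose that the derivatives agree up to order $e+1$ and that $D_i\ne0$ for some $i\in L_e$. Then $d\le e$, and Lemma 1(a) and Proposition 1 produce reciprocal twins.

Conversely, let $a,b\in L_e$ be reciprocal twins. Put $x^4$ on every edge and take $D=x_b^3\partial_a-x_a^3\partial_b$. Then $DX^kx_s=0$ for $k<e$, and also for $k=e$ by (5). Lemma 1(a) completes the proof. ∎

In particular, a digraph without cycles of length two is identifiable in $\mathcal F_{Z,NL}$ if and only if (M) holds. For DAGs this is the zero-excitation part of [1, Theorem 2].

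## IV. Identifiability of general digraphs

Reciprocal twins can hide an edge from derivatives of every order. Consider
$$\dot x_1=\theta x_2^3,\qquad \dot x_2=-\theta x_1^3,\qquad \dot x_3=x_1^4+x_2^4,$$
with node $3$ measured. Condition (M) holds, but $x_1^4+x_2^4$ is conserved, so the measurement does not depend on $\theta$. The following definition describes the topology of this example.

**Definition 4** (Conservative source). A *conservative source* is a source component $B$ with at least two nodes such that every edge inside $B$ is reciprocal and all nodes of $B$ have the same out-neighbors outside $B$.

We will show that this is the only additional obstruction in the following class.

**Definition 5** (Class $\mathcal F_{Z,NE}$). The class $\mathcal F_{Z,NE}$ consists of the functions $f\in\mathcal F_{Z,NL}$ for which $f'''/f''$ is not constant.

The functions removed are exactly $\alpha x+\beta x^2$ and $\alpha x+\beta(e^{\lambda x}-1)$. The class contains $\tanh$, $\sin$, every other function of $\mathcal F_{Z,NL}$ with an inflection point, and every polynomial of degree at least three without constant term.

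The next two propositions carry most of the proof.

**Proposition 2** (Perturbed components). Assume (M), and let $\{f\}\ne\{\tilde f\}$ be indistinguishable sets in $\mathcal F_{Z,NE}$. If a component $B$ meets $\Gamma$, then $B\subseteq L_d$ and $B$ is a source component.

*Proof.* See Appendix A. ∎

**Proposition 3** (Reciprocity). Let $G$ consist of a component $B$ and a sink $s$ with $\mathcal N_s=B$, and let $S=\{s\}$. If the network is not identifiable in $\mathcal F_{Z,NE}$, then every edge inside $B$ is reciprocal.

*Proof.* See Appendix B. ∎

We also need to know that an unperturbed downstream part can be regarded as measured. Call a set of nodes *closed* if no edge leaves it.

**Lemma 4** (Downstream nodes). Assume (M), and let $\{f\}$ and $\{\tilde f\}$ be indistinguishable. If $R$ is closed and $\delta_{ij}=0$ for all $i,j\in R$, then every $w\in R$ satisfies $D_w=0$, and $x_w=\tilde x_w$ for all initial conditions.

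*Proof.* For $w\in R$, put $\sigma_{0,w}=D_w$ and $\sigma_{k+1,w}=\sum_{j\notin R}f'_{wj}Y_{k,j}$. By the hypotheses on $R$, these functions do not depend on $x_R$. Equation (2) becomes
$$Y_{k+1,w}=\sigma_{k+1,w}+\sum_{j\in R}f'_{wj}Y_{k,j}-XY_{k,w}.$$
Suppose that some $\sigma_{k,w}$ is nonzero, and let $m$ be the least value of $k+\ell(w)$ for which this occurs. By induction on $k$, we have $Y_{k,w}=0$ whenever $k+\ell(w)<m$. Unrolling the recurrence along shortest paths then gives
$$0=Y_{m,s}=\sum_{w\in R,\ \ell(w)\le m}P_{sw}\,\sigma_{m-\ell(w),w}\qquad(s\in S\cap R).$$
These $P_{sw}$ depend only on $x_R$, and they vanish for $s\notin R$. By Lemma 3(a), all the $\sigma_{m-\ell(w),w}$ are zero, a contradiction. Hence all $\sigma_{k,w}$ vanish, so do all $Y_{k,w}$, and Lemma 1(b) applies. ∎

**Theorem 2** (General digraphs). Under Assumptions 1 and 2, a network is identifiable in $\mathcal F_{Z,NE}$ if and only if every sink component and every conservative source contains a measured node.

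*Proof.* **1) Necessity.** We know that (M) is necessary. Let $B$ be an unmeasured conservative source. Choose a skew-symmetric matrix $(c_{ij})$ whose nonzero entries are exactly the edges inside $B$. Put $\theta c_{ij}x^3$ on these edges, with $\theta\ne0$, and $x^4$ on all others. Then $H=\sum_{i\in B}x_i^4$ satisfies
$$\dot H=4\theta\sum_{i,j\in B}c_{ij}x_i^3x_j^3=0.$$
The other nodes depend on $B$ only through $H$, so the measurements do not depend on $\theta$.

**2) Sufficiency.** Assume (M), and let $\{f\}\ne\{\tilde f\}$ be indistinguishable. We find an unmeasured conservative source.

Let $U$ be a minimal closed set containing both ends of an edge with $\delta_{ij}\ne0$. Let $B$ be a source component of the subgraph induced by $U$, and let $R=U\setminus B$. Then $B$ is a component of $G$ and $R$ is closed. By minimality of $U$, Lemma 4 applies to $R$. Consequently $\delta_{ij}\ne0$ for some $i,j\in B$, and $|B|\ge2$.

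Let $s$ be either a measured node of $B$ or an out-neighbor of $B$ in $R$. By (M), such a node exists. If the nodes outside $U$ start at zero, they stay there, and $B$ evolves on its own. If $s\in R$, Lemma 4 then shows that
$$\sum_{j\in B}f_{sj}(x_j)=\dot x_s-\sum_{w\in R}f_{sw}(x_w)$$
is the same signal in both networks. In either case, the two subnetworks induced by $B\cup\{s\}$, with only $s$ measured, are distinct and indistinguishable.

By Propositions 1 and 2, all nodes of $B$ have the same positive level in this subnetwork. Hence $s\notin B$, and every node of $B$ is an in-neighbor of $s$. Since $s$ was arbitrary, $B$ is unmeasured and its nodes have the same out-neighbors outside $B$. By Proposition 3, its edges are reciprocal.

Finally, by Lemma 4 the full networks remain indistinguishable with the measured set $S\cup R$. For this set we have $B\subseteq L_1$, so $d=1$ and $B$ meets $\Gamma$. Proposition 2 shows that $B$ is a source component of $G$. ∎

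**Corollary 1.** In $\mathcal F_{Z,NE}$, the minimum number of measured nodes is the number of components that are sink components or conservative sources. In particular, any single node identifies a strongly connected network in this class.

## V. Lower bounds for identification

### A. Number of measured nodes

In the full class of [1], the last statement of Corollary 1 fails by a wide margin. The example is the cyclic Lotka–Volterra system (rock–paper–scissors) in logarithmic coordinates. Its conservation law is classical [10].

**Theorem 3** (Strongly connected digraphs). Let $n\ge3$. The complete digraph is identifiable in $\mathcal F_{Z,NL}$ if and only if at least $n-2$ nodes are measured. Any $n-2$ measured nodes suffice in this class for every strongly connected digraph.

*Proof.* **1) Lower bound.** Suppose that nodes $1,2,3$ of the complete digraph are unmeasured, and read their indices modulo $3$. Let $\varepsilon(x)=e^x-1$ and $\theta\ne0$. Put $f_{i,i+1}=\theta\varepsilon$ and $f_{i,i-1}=-\theta\varepsilon$ inside this triangle, and $\varepsilon$ on all other edges. With $\xi=\sum_{j>3}\varepsilon(x_j)$, we have
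$$\dot x_i=\theta\,(e^{x_{i+1}}-e^{x_{i-1}})+\xi\qquad(i=1,2,3).$$
The total $N=e^{x_1}+e^{x_2}+e^{x_3}$ and the remaining states satisfy
$$\dot N=\xi N,\qquad \dot x_j=N-3+\xi-\varepsilon(x_j)\quad(j>3).$$
This is an autonomous system that does not contain $\theta$. So all values of $\theta$ are indistinguishable, even if the other $n-3$ nodes are measured.

**2) Upper bound.** Let $G$ be strongly connected with at most two unmeasured nodes, and let $\{f\}\ne\{\tilde f\}$ be indistinguishable. By Proposition 1, there are exactly two unmeasured nodes $a,b$, they are reciprocal twins of level $1$, and $D=\delta_{ab}\partial_a+\delta_{ba}\partial_b$.

Take a common parent $s$ and put $p_i=f'_{si}$. The identity $DX_s=0$ gives $\delta_{ab}=cp_b$ and $\delta_{ba}=-cp_a$ for a constant $c\neq0$. Hence $p_a(0)=p_b(0)=0$. Since $DX_v=0$ for all $v\in S$, the identity $DX^2x_s=0$ reduces to $D(p_aX_a+p_bX_b)=0$.

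By strong connectivity, some $w\in S$ has an edge to $a$ or $b$, say to $a$. Differentiating in $x_w$ gives
$$p_a'p_bf'_{aw}=p_b'p_af'_{bw}.$$
Thus $p_a'/p_a$ is constant. Together with $p_a(0)=0$, this gives $p_a=0$, a contradiction. ∎

### B. Order of the derivatives

Without reciprocal twins, second derivatives suffice when all levels are at most one. With twins, the levels no longer bound the required order, even in identifiable networks.

**Theorem 4** (Order of the derivatives). If the derivatives of the measured nodes at $t=0$ agree up to order $n-|S|+1$ for all initial conditions, the two sets of functions are indistinguishable. For $|S|=1$ and every $n\ge3$, this order cannot be reduced, even for a network that is identifiable in $\mathcal F_{Z,NE}$ and has all levels at most one.

*Proof.* The upper bound is the standard rank argument for observability [8], [9]. Let $\Omega_k$ be the span of the differentials of $X^jx_s$, for $j\le k$ and $s\in S$, over the field of quotients of analytic functions. We have $\dim\Omega_0=|S|$. If $\Omega_{k+1}=\Omega_k$, taking Lie derivatives along $X$ shows that the sequence is constant from then on. It is therefore constant from $k=n-|S|$. If $D$ annihilates $\Omega_{n-|S|}$, it annihilates every $\Omega_k$, and Lemma 1 applies.

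For the lower bound, measure node $n$ in the network
$$\dot x_1=x_n^3+x_2^3,\qquad \dot x_j=x_{j+1}^3-x_{j-1}^3\quad(1<j<n-1),$$
$$\dot x_{n-1}=-x_{n-2}^3,\qquad \dot x_n=H:=\sum_{j<n}x_j^4.$$
It is strongly connected, and hence identifiable in $\mathcal F_{Z,NE}$. Since $XH=4x_1^3x_n^3$, induction shows that, for $k<n$, the function $X^kx_n$ is a polynomial in $x_n,H,x_1,\dots,x_{k-1}$.

Doubling both edge functions between $n-2$ and $n-1$ gives
$$D=x_{n-1}^3\partial_{n-2}-x_{n-2}^3\partial_{n-1}.$$
This field annihilates $x_n,H,x_1,\dots,x_{n-3}$, and hence $X^kx_n$ for $k\le n-2$. By Lemma 1(a), the two distinct networks have the same derivatives up to order $n-1$. ∎

## VI. Conclusions and future work

For known digraphs without self-loops, identification from initial conditions extends unchanged from DAGs to digraphs without reciprocal twins. Once quadratic and exponential functions are excluded, conservative sources are the only further obstruction. With exponentials, a strongly connected network can require all but two of its nodes to be measured.

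We have not characterized the identifiable digraphs in the full class $\mathcal F_{Z,NL}$. Theorem 3 shows that Theorem 2 fails if exponentials are admitted, but we do not know whether quadratic functions must also be excluded. Self-loops and measurement noise are further directions.

## Appendix

### A. Proof of Proposition 2

We write $A+z=A\cup\{z\}$, $A-i=A\setminus\{i\}$ and $\partial_A=\prod_{j\in A}\partial_j$. By (2), $Y_{k,i}$ is a sum of terms that each depend on at most $k+1$ variables. Therefore
$$y_i(A):=\partial_AY_{|A|-1,i}$$
depends only on $x_A$. We put $y_i(\emptyset)=0$ and note that $y_i(\{j\})=\delta'_{ij}$. Let $X^{(j)}=\sum_lf'_{lj}\partial_l$. For $|A|\ge2$ we have $\partial_AY_{|A|-2,l}=0$ for every $l$, so (2) and the product rule give
$$y_i(A)=\sum_{j\in A}\Big(f''_{ij}\,y_j(A-j)-X^{(j)}y_i(A-j)\Big).\tag{6}$$

**Lemma 5.** Under the hypotheses of Proposition 2, let $A\cap W=\emptyset$. Then $y_v(A)=0$ for all $v\in W$, and
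$$\sum_{j\in A}f''_{vj}\,y_j(A-j)=0\qquad(v\in W),\tag{7}$$
$$\sum_{v\in L_{d-1}}P_{sv}\,\partial_AY_{|A|,v}=0\qquad(s\in S).\tag{8}$$

*Proof.* Lemma 1(b) gives
$$\sum_{v\in W}Y_{k,v}\,\partial_vX^{d-1}x_s=0,\tag{9}$$
where the factors $\partial_vX^{d-1}x_s$ depend only on $x_W$. We prove $y_v(A)=0$ and (7) by induction on $|A|$. Both hold for $|A|\le1$ because $D_v=0$. For larger $A$, (6) and the induction hypothesis show that $y_v(A)$ equals the sum in (7). This sum vanishes if $\ell(v)<d-1$, since $v$ then has no in-neighbor in $A$. Applying $\partial_A$ to (9) with $k=|A|-1$ leaves $\sum_{v\in L_{d-1}}P_{sv}y_v(A)=0$, and Lemma 3(a) completes the induction.

For $\ell(v)<d-1$ and $k=|A|\geq1$, (2) gives
$$\partial_AY_{k,v}=\sum_{j\in W}f'_{vj}y_j(A)-Xy_v(A)-\sum_{j\in A}X^{(j)}\partial_{A-j}Y_{k-1,v}.$$
This vanishes by the first part and by induction on $k$, starting from $Y_{0,v}=0$. Applying $\partial_A$ to (9) with $k=|A|$ gives (8). ∎

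Suppose that Proposition 2 fails. Then some node outside $B\cap L_d$ has a path to $B\cap\Gamma$. Among all such paths take a shortest one,
$$z_r\to\dots\to z_1\to z_0=a,\qquad r\ge1.$$
The nodes $z_1,\dots,z_{r-1}$ lie in $(B\cap L_d)\setminus\Gamma$. By Proposition 1 there is $b\in B\cap\Gamma$ with $\delta_{ab}\ne0$. Put $A_m=\{b,z_0,\dots,z_m\}$. By minimality, $z_m$ has no edge to $A_{m-2}$ for $m\ge2$, and if $r\geq2$, no node of $W$ has an edge to $A_{r-2}$.

Call a set $A$ *silent* if $y_i(A-i)=0$ for all $i\in A$. We propagate the following statement along the path.

**(H$_m$)** Every proper subset of $A_m$ containing $z_m$ is silent, and $y_{z_m}(A_m-z_m)\ne0$.

It holds for $m=0$. Let $1\le m\le r$ and assume (H$_{m-1}$). Write $A=A_{m-1}$, $z'=z_{m-1}$ and $\omega_i=y_i(A-i)$. Let $z=z_m$, except that if $z_m\in W$, we let $z$ be an arbitrary node of $W$. By Proposition 1, $\delta_{iz}=0$ for $i\in A$, since otherwise $z\in B\cap\Gamma$.

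**Step 1: Adding one node.** We claim that, for $i\in A'\subseteq A$,
$$y_i(A'-i+z)=f''_{iz}\,y_z(A'-i)-X^{(z)}y_i(A'-i),\tag{10}$$
and that this expression vanishes if $A'\ne A$.

We use induction on $|A'|$. For $|A'|=1$, the claim is $\delta'_{iz}=0$. For larger $A'$, the terms with $j\ne z$ in (6) vanish by the induction hypothesis, which gives (10). Now let $|A'|\geq2$ and $A'\ne A$, so that $m\ge2$. If $z'\notin A'$, then $z$ has no edge to $A'$ and both terms on the right vanish. If $z'\in A'$, then $A'$ is silent, so (10) vanishes for $i\ne z'$ and equals $f''_{z'z}y_z(A'-z')$ for $i=z'$. This last expression also vanishes:

- If $z\in W$, this follows from Lemma 5.
- If $z\in L_d$, then (7) for $A'-z'+z$ and the induction hypothesis give $f''_{vz}y_z(A'-z')=0$. Take $v$ to be a parent of $z$.
- If $z\in L_{d+1}$, then (7) for $A'+z$ gives $f''_{vz'}y_{z'}(A'-z'+z)=0$. Take $v$ to be a parent of $z'$.

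**Step 2: The resulting identity.** Let $v\in L_{d-1}$. We have $y_v(A'+z)=0$ for $A'\subsetneq A$. For $z\notin W$, this is Lemma 5. For $z\in W$, it follows by induction from $\delta_{vz}=0$, using (6), Step 1 and Lemma 5.

Now insert (10) into (6) for $y_v(A+z)$. Applying $X^{(z)}$ to (7) gives $-\sum_if''_{vi}X^{(z)}\omega_i=\sum_if'''_{vi}f'_{iz}\omega_i$. Hence
$$y_v(A+z)=M_v+f''_{vz}\,y_z(A)+\sum_{i\in A}f''_{vi}f''_{iz}\,y_z(A-i),\qquad M_v:=\sum_{i\in A}f'''_{vi}f'_{iz}\,\omega_i.\tag{11}$$

The first term factors as $M_v=\lambda_v\gamma_z$. For $m\ge2$, take $\lambda_v=f'''_{vz'}$ and $\gamma_z=f'_{z'z}\omega_{z'}$. For $m=1$, separating variables in (3) gives constants $\lambda_v$ with $f''_{va}=\lambda_v\delta'_{ba}$ and $f''_{vb}=-\lambda_v\delta'_{ab}$. We then take
$$\gamma_z=\delta'_{ab}\delta'_{ba}\,(\rho_af'_{az}-\rho_bf'_{bz}),\qquad \rho_a=\delta''_{ba}/\delta'_{ba},\quad \rho_b=\delta''_{ab}/\delta'_{ab}.$$
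For a common parent $v$ of $a$ and $b$ we have $\rho_i=f'''_{vi}/f''_{vi}$, so $\rho_a$ and $\rho_b$ are not constant. In both cases, $\lambda_v\ne0$ for the parents $v$ of $z'$, and $\gamma_{z_m}\ne0$.

**Step 3: The position of $z_m$.** Since $\ell(z_m)\le d+1$, there are four cases. The last three occur only when $m=r$.

*Case 1: $z_m\in L_d$.* By (7) and Step 1, $y_z(A')=0$ for all $A'\subsetneq A$. Thus (11) and Lemma 5 give $f''_{vz}y_z(A)=-M_v$, so $y_z(A)\ne0$. This proves (H$_m$). By (6), it also shows that there is an edge from $A$ to $z$, so $z\in B\cap L_d$. If $m=r$ this is a contradiction, and otherwise the induction continues.

*Case 2: $z_m\in W$.* For every $z\in W$, (11) and Lemma 5 give $\partial_z\partial_AY_{|A|,v}=\lambda_v\gamma_z$. Freeze the variables outside $W$ at a generic point. Then $\partial_AY_{|A|,v}=\lambda_v\psi+\mu_v$, where $\lambda\ne0$ and $\mu$ are constant, and $\psi$ is additive with $\partial_z\psi=\gamma_z$. By (8) and Lemma 3(b), $\psi$ is constant. This contradicts $\gamma_{z_m}\ne0$.

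*Case 3: $z_m\in L_{d+1}$ and $m\ge2$.* For a parent $v$ of $z'$, (11) becomes
$$f'''_{vz'}f'_{z'z}\,\omega_{z'}+f''_{vz'}f''_{z'z}\,y_z(A-z')=0.$$
Only the derivatives of $f_{vz'}$ depend on $x_{z'}$, and $f'_{z'z}\omega_{z'}\neq0$. So $f'''_{vz'}/f''_{vz'}$ is constant, a contradiction.

*Case 4: $z_m\in L_{d+1}$ and $m=1$.* Choose $s$ with $P_{sa}\ne0$, and let $I=\{i\in L_d:P_{si}\ne0\}$. This set contains the reciprocal twins of its elements. Freeze $x_W$ at a point where each $p_i:=P_{si}$, $i\in I$, is a nonconstant function of $x_i$. The identity $DX^dx_s=0$ reads $\sum_{i\in I}p_iD_i=0$. Its mixed derivatives give $\delta'_{ij}=c_{ij}p_j'$ on $I$, with $(c_{ij})$ constant and skew-symmetric. In particular, $p_i''/p_i'=\rho_i$ for $i=a,b$.

Differentiate $DX^{d+1}x_s=0$ in $x_z$. Since $\delta_{lz}=0$ for $\ell(l)\le d$, we get $DP_{sz}+\sum_{l\in L_{d+1}}\delta'_{lz}P_{sl}=0$. With $g_i=f'_{iz}$, (4) turns this into
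$$\sum_{i\in I}\big(p_i'g_iD_i+p_ig_i'D_z+p_ih_i\big)=0,\tag{12}$$
where the $h_i$ do not depend on $x_{L_d}$. For $i\in\{a,b\}$ and $j\in I-i$, apply $\partial_i\partial_j$, divide by $p_i'p_j'$, and apply $\partial_i$ again. This gives
$$c_{ij}\rho_i'\,g_i+(\delta'_{zi}/p_i')'\,g_j'=0.\tag{13}$$
Since $g_a\ne0$, the pair $(a,b)$ shows that $(\delta'_{za}/p_a')'\ne0$ and that $g_b'$ is a nonzero multiple of $g_a$. The pair $(b,a)$ then gives $(\delta'_{zb}/p_b')'\ne0$.

If $g_j\ne0$ for a third node $j\in I$, then (13) makes $g_j'$ a nonzero multiple of both $g_a$ and $g_b$. Then $g_b'$ is a multiple of $g_b$, contrary to $f_{bz}\in\mathcal F_{Z,NE}$. So $g_j=0$ for all such $j$, and (13) gives $c_{aj}=c_{bj}=0$.

Set $x_j=0$ for $j\in L_d-a$. The identity $\sum p_iD_i=0$ gives $p_b(0)=0$. By symmetry $p_a(0)=0$, and therefore $\delta_{ba}=c_{ba}p_a$. The same substitution in (12) now yields
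$$p_a\,(g_a'\delta_{za}+\alpha)+\beta=0,$$
where $\alpha,\beta$ do not depend on $x_a$. Taking $x_a=0$ gives $\beta=0$. Hence $\delta_{za}$ is constant, which contradicts $(\delta'_{za}/p_a')'\ne0$.

Every case is contradictory at $m=r$, which proves Proposition 2. ∎

### B. Proof of Proposition 3

Let $\{f\}\ne\{\tilde f\}$ be indistinguishable, so that $d=1$. For $i\in B$, put
$$p_i=f'_{si},\qquad \bar p_i=p_i-p_i(0),\qquad q_i=p_i',\qquad \rho_i=q_i'/q_i .$$
Since $\rho_i$ is not constant, $1,p_i,q_i$ are linearly independent. By Proposition 1, $\delta_{ij}=c_{ij}\bar p_j$ with $(c_{ij})$ constant and skew-symmetric. By Lemma 1, the function $K=X^2x_s=\sum_{i\in B}p_iX_i$ satisfies $Y_kK=0$ for all $k$.

Let the *layer* $Z_k$ consist of the nodes of $B$ whose shortest path to $\Gamma$ has length $k$. We write $Z_{<k}$, $Z_{\le k}$ and $Z_{\ge k}$ for unions of layers. For $i\in Z_k$, put $\eta_i=Y_{k,i}$ and $\tau_i=q_i\eta_i$. A vector field *lives on* a set of nodes if its entries vanish outside that set and depend only on its variables.

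**Step 1: The form of $Y_k$.** We show by induction that $Y_k$ lives on $Z_{\le k}$ and that the $\tau_i$, $i\in Z_k$, are linearly independent. For $k=0$, the first claim is clear. The second follows from
$$\partial_i\partial_j\sum_{l\in Z_0}\lambda_l\tau_l=c_{ij}q_iq_j(\lambda_i\rho_i-\lambda_j\rho_j)\qquad(i\neq j),\tag{14}$$
which is nonzero whenever $\lambda_ic_{ij}\ne0$.

Let $k\ge1$ and $z\in Z_{\ge k}$. By (2), $Y_{k,z}=Y_{k-1}X_z$ depends only on the variables in $Z_{<k}$. Since $\partial_z$ commutes with $Y_{k-1}$,
$$0=Y_{k-1}\partial_zK=q_zY_{k,z}+\sum_{i\in Z_{k-1}}\tau_if'_{iz}.$$
Divide by $q_z$ and use the independence of the $\tau_i$. This gives constants $\kappa_{iz}$ with
$$f_{iz}=\kappa_{iz}\bar p_z\quad(i\in Z_{<k}),\qquad Y_{k,z}=-\sum_{i\in Z_{k-1}}\kappa_{iz}\tau_i,\tag{15}$$
where $\kappa_{iz}=0$ for absent edges. Thus $Y_{k,z}\ne0$ exactly when $z\in Z_k$. The $\tau_z$, $z\in Z_k$, therefore satisfy the derivative conditions of Lemma 2, and in particular are independent.

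Let $\partial^z=\sum_{i\in Z_{k-1}}\kappa_{iz}\partial_i$ and $T_z=Y_{k-1}\partial^z-\partial^zY_{k-1}$. Equation (2) gives
$$Y_k=Y_k^-+\sum_{z\in Z_k}\big(\bar p_zT_z+\eta_z\partial_z\big),\tag{16}$$
where $Y_k^-$ and $T_z$ live on $Z_{<k}$. This completes the induction.

**Step 2: Edges between different layers.** Fix $k\ge1$. By (15),
$$K=K^-+K^++\sum_{w\in Z_{\ge k}}\bar p_w\Psi_w,\qquad \Psi_w=\sum_{j\in Z_{<k}}(f_{wj}+\kappa_{jw}\bar p_j),\tag{17}$$
where $K^-$ depends only on the variables in $Z_{<k}$, and $K^+$ only on those in $Z_{\ge k}$. Fix $z\in Z_k$ and write $\Psi=\Psi_z=\sum_j\psi_j(x_j)$ with $\psi_j(0)=0$. We prove that $\Psi=0$. Together with (15), this shows that every edge between $z$ and $Z_{<k}$ is reciprocal.

Differentiating $Y_{k-1}K=0$ in $x_z$ gives $Y_{k-1}\Psi=0$. It follows that $\psi_i''/q_i$ is constant for $i\in Z_{k-1}$. Indeed, for $k=1$, mixed derivatives give
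$$\psi_i''q_j=\psi_j''q_i\quad\text{whenever }c_{ij}\ne0.\tag{18}$$
For $k\ge2$, applying $\partial_i$ and using (16) for $k-1$ gives $q_iT_i\Psi+\eta_i\psi_i''=0$, where $T_i\Psi$ and $\eta_i\neq0$ do not depend on $x_i$. Consequently
$$T_z\Psi=Y_{k-1}\partial^z\Psi=\sum_{i\in Z_{k-1}}\kappa_{iz}\psi_i''\eta_i$$
is a real linear combination of the $\tau_i$, $i\in Z_{k-1}$.

Insert (16) and (17) into $Y_kK=0$, and set $x_w=0$ for $w\in Z_{\ge k}-z$. We obtain
$$\alpha+\bar p_z\beta+\bar p_z^2\,T_z\Psi+q_z\eta_z\Psi+\sum_{w\in Z_k}\gamma_w(x_z)\eta_w=0$$
for some functions $\gamma_w$, where $\alpha,\beta$ do not depend on $x_z$. Apply a linear combination of evaluations in $x_z$ that annihilates $1$ and $p_z$ but not $q_z$. By (15), we find constants $\mu_i$ such that
$$\Psi\sum_{i\in Z_{k-1}}\lambda_i\tau_i=\sum_{i\in Z_{k-1}}\mu_i\tau_i,\qquad \lambda_i=\kappa_{iz},\quad\lambda\ne0.\tag{19}$$
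For $k\ge2$, Lemma 2 gives $\Psi=0$.

For $k=1$, choose $a$ with $\lambda_a\ne0$ and $b$ with $c_{ab}\ne0$. In (19), set all variables except $x_a,x_b$ to zero and divide by $c_{ab}\bar p_a\bar p_b$. This gives
$$(\psi_a+\psi_b)(U_a-U_b)=\tilde U_a-\tilde U_b,\qquad U_i=\frac{\lambda_iq_i+\alpha_i}{\bar p_i},\quad \tilde U_i=\frac{\mu_iq_i+\tilde\alpha_i}{\bar p_i},\tag{20}$$
with constants $\alpha_i,\tilde\alpha_i$. By the independence of $1,p_i,q_i$, such a quotient is constant only if both coefficients of its numerator vanish. In particular $U_a'\ne0$. The mixed derivative of (20) gives $\psi_b'U_a'=\psi_a'U_b'$.

Suppose that $\psi_b\ne0$. Then $\psi_a$ is not constant, and $U_a$ is a polynomial of degree one in $\psi_a$. Fixing $x_b$ in (20) shows that $\lambda_a\tilde U_a-\mu_aU_a$ is a polynomial of degree two in $\psi_a$. It is also a constant multiple of $1/\bar p_a$. Being bounded near $x_a=0$, it must vanish. Then $\psi_a$ is constant, a contradiction. Hence $\psi_b=0$.

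Suppose that $\psi_a\ne0$. Then $U_b$ is constant and hence zero, and by (20) the same holds for $\tilde U_b$. By (18), $\psi_a$ is linear. Equation (20) now says that $(\lambda_a\psi_a-\mu_a)q_a$ is affine. Since $q_a$ has no real pole, it is constant, a contradiction. Hence $\psi_a=0$.

Finally, apply $\partial_a\partial_b$ to (19). By (14), $\Psi$ depends only on $x_a$ and $x_b$. Thus $\Psi=\psi_a+\psi_b=0$.

**Step 3: Edges inside a layer.** Suppose that $j\to i$ is not reciprocal, with $i,j\in Z_k$. Then $\partial_i\partial_jK=q_if'_{ij}$.

Let $k\ge1$. By Step 2, $Y_k^-K$ and $T_zK$ do not depend on the variables in $Z_k$. Applying $\partial_i\partial_j$ to $Y_kK=0$ and using (16) gives
$$\eta_iq_i'f'_{ij}+\eta_jq_if''_{ij}=0.$$
Since $\eta_i\ne0$ and neither $\eta_i$ nor $\eta_j$ depends on $x_i$, the function $\rho_i$ is constant. This is a contradiction.

Let $k=0$. Then $c_{ij}=0$, so there is $b\ne j$ with $c_{ib}\ne0$. Applying $\partial_i\partial_j\partial_b$ to $DK=0$ gives
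$$q_b\big(c_{ib}q_i'f'_{ij}+c_{jb}q_if''_{ij}\big)+c_{bj}q_j\big(q_if''_{ib}+q_b'f'_{bi}\big)+c_{bi}q_i\,\partial_b^2\partial_jK=0.$$
Divide by $q_i$ and differentiate in $x_i$:
$$c_{ib}\rho_i'f'_{ij}\;q_b+c_{bj}q_j\,(f'_{bi}/q_i)'\;q_b'=0.$$
The functions $q_b$ and $q_b'$ are linearly independent, and their coefficients do not depend on $x_b$. Hence $c_{ib}\rho_i'f'_{ij}=0$, again a contradiction. Every edge inside $B$ is therefore reciprocal. ∎
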